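# Thomson's Problem for Up to 2d Points in Dimension d

Claude

*Autonomous unpublished manuscript*

## Abstract

Exact minimizers of energy on a sphere are rare. The regular simplex, with $d+1$ points in $\mathbb R^d$, and the cross-polytope, with $2d$ points, are classical examples, but the sizes between them have remained largely open. This paper answers two questions about that range. (1) Which $n$ unit vectors minimize the Coulomb, logarithmic and Riesz energies? (2) Is the same geometry optimal for the Gaussian and Softmax attention kernels? For all $d+1\le n\le 2d$ and all Riesz exponents $0\le s<2$, we prove that the unique minimizer consists of $n-d$ mutually orthogonal regular simplices of nearly equal size. The threshold $s=2$ is sharp. When $n-d$ divides $n$ and the inverse temperature is at most one, the same configuration is the unique optimum for both attention kernels. The proofs treat the entries of the logit matrix one at a time and need no computer assistance.

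## 1 Introduction

Thomson's problem asks how $n$ equal charges on a sphere minimize their Coulomb energy. Together with its logarithmic and Riesz variants, it is a central problem of discrete geometry (Borodachov et al., 2019). The same question arises in machine learning when $n$ tokens or classes are spread out in $d$ dimensions (Wang and Isola, 2020). For $n\le d+1$ and for $n=2d$, one configuration is optimal for all the usual kernels. For $d+1<n<2d$, no universally optimal configuration exists (Cohn and Kumar, 2007).

A related viewpoint appears in the analysis of attention by Song et al. (2024). They factor the training problem through the matrix of logits, and take the dimension large enough for the Jacobian of that matrix to be onto. The logits then behave like free variables. A kernel that acts entrywise, such as the Gaussian, can be analyzed one logit at a time, whereas Softmax couples the entries of a row.

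We work in a regime where the Jacobian is not onto. For $n=d+m$ tokens, the directions it misses include a projection $\Pi$ of rank $m$. We use $\Pi$ as a Lagrange multiplier and then treat every logit as free. The resulting bound turns out to be sharp. Our contributions are as follows.

- We determine the unique minimizer of the Riesz $s$-energy for all $d+1\le n\le 2d$ and $0\le s<2$. This includes the Coulomb and logarithmic energies.
- We find all minimizers at $s=2$ and show that the answer changes beyond this exponent.
- For $m\mid n$ and inverse temperature at most one, we find the unique optimum of the Gaussian energy, and of the Softmax cross-entropy with independent queries and keys.

## 2 Related Work

Linear programming bounds prove the optimality of the simplex, the cross-polytope and certain other special configurations (Kolushov and Yudin, 1997; Cohn and Kumar, 2007). The first intermediate case is $(n,d)=(5,3)$. Dragnev et al. (2002) solved it for the logarithmic energy. Schwartz (2013, 2020) solved it with computer assistance for $s=1,2$, and later for exponents up to about $15$.

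The closest result to ours is due to Dragnev and Musin (2023), who solved the logarithmic problem for $n=d+2$ in every dimension. Ballinger et al. (2009) studied higher-dimensional minimizers numerically. As far as we know, within $d+1<n<2d$, the Coulomb problem was open for every $d\ge4$ and the logarithmic problem for every $n\ge d+3$.

For cross-entropy with $n\le d+1$ classes, the simplex is optimal (Fang et al., 2021; Lu and Steinerberger, 2022). Jiang et al. (2024) study more classes in the zero-temperature limit. Alcala et al. (2026) describe the resulting codes for $d+2\le n\le 2d$, among them unions of orthogonal simplices. Our Theorem 2 concerns positive temperature and optimizes over all configurations.

Two of our tools have precedents. Bukh and Cox (2020) and Glazyrin and Park (2020) use the null space of a Gram matrix to bound coherence and frame energies. Positivity of entrywise powers underlies the linear programming method. The new steps are to let each entry of $\Pi$ choose its own tangent line to the kernel, and an inequality that accounts for integer simplex sizes (Lemma 3). From Song et al. (2024) we take the comparison of Gaussian and Softmax kernels, but none of their theorems.

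## 3 Notations and Problem Description

Throughout, $d+1\le n\le 2d$ and $m:=n-d$, so that $n\ge 2m$. A configuration is a matrix $X\in\mathbb R^{n\times d}$ with unit rows $x_1,\dots,x_n$. Its logit matrix is $C:=XX^\top$. We write $J$ for the all-ones matrix and $\langle A,B\rangle=\sum_{i,j}A_{ij}B_{ij}$. The Riesz energies are

$$E_s(X)=\sum_{i\ne j}\|x_i-x_j\|^{-s}\quad(s>0),\qquad E_0(X)=-\sum_{i\ne j}\log\|x_i-x_j\|.$$

Thomson's problem is the case $s=1$.

Let $p_1,\dots,p_m\ge2$ be integers with sum $n$. Split $\mathbb R^d$ into orthogonal subspaces of dimensions $p_k-1$, and inscribe a regular simplex with $p_k$ vertices in the unit sphere of the $k$-th subspace. We call the result the **block configuration** $S(p_1,\dots,p_m)$. Its off-diagonal logits are $-1/(p_k-1)$ within block $k$ and $0$ between blocks. It is **balanced** if the $p_k$ differ by at most one. Uniqueness always means uniqueness up to orthogonal maps and relabeling.

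The differential of $X\mapsto XX^\top$ is $Y\mapsto YX^\top+XY^\top$. A symmetric matrix $\Omega$ is orthogonal to its image exactly when $\Omega X=0$. Since $\dim\ker X^\top\ge m$, there is an orthogonal projection $\Pi$ of rank $m$ with $\Pi X=0$. This is our multiplier.

## 4 Optimality Analysis

We first summarize the results.

**Riesz kernels.** The balanced configuration is optimal for $s<2$, and all block configurations are optimal for $s=2$.

**Softmax and Gaussian kernels.** Equal blocks are optimal at high temperature. The row normalization in Softmax requires a multiplier with constant row sums.

### 4.1 Global minimizers of the Riesz energy

**Theorem 1.** *Let $d+1\le n\le 2d$.*

1. *For $0\le s<2$, the balanced block configuration is the unique minimizer of $E_s$.*
2. *We have $E_2(X)\ge\frac12\big(n(n-1)-d\big)$, with equality exactly for block configurations.*
3. *If $s>2$ and $d+2\le n\le 2d-2$, the balanced block configuration does not minimize $E_s$.*

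**Remark 1.** For $0<s\le2$, the minimum is

$$2^{-s/2}\Big[n^2-\sum_kp_k^2+\sum_kp_k(p_k-1)(1-1/p_k)^{s/2}\Big]$$

with balanced $p_k$. The case $(n,d,s)=(5,3,1)$ gives a computer-free proof that five electrons form a triangular bipyramid.

**Example.** The mechanism is easiest to see at $s=2$. For $t<1$ and any $y$,

$$\frac1{1-t}\ge 1-y^2+(1-y)^2t.$$

Apply this to each off-diagonal logit, with $t=C_{ij}$ and $y=\Pi_{ij}$. We have $\langle\Pi,C\rangle=0$, and both $J$ and the entrywise square of $\Pi$ are positive semidefinite. Hence $\sum_{i,j}(1-\Pi_{ij})^2C_{ij}\ge0$, and

$$\sum_{i\ne j}\frac1{1-C_{ij}}\ge n(n-1)-\sum_{i\ne j}\Pi_{ij}^2-\sum_i(1-\Pi_{ii})^2=n(n-1)-d.$$

### 4.2 Softmax and Gaussian kernels

Let $Q,K\in\mathbb R^{n\times d}$ hold queries and keys, and let $\beta>0$. With Softmax applied to each row, define

$$L_\beta(Q,K)=-\sum_i\log\big[\operatorname{Softmax}(\beta QK^\top)\big]_{ii},\qquad G_\beta(X)=\sum_{i\ne j}e^{-\beta\|x_i-x_j\|^2/2}.$$

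The loss $L_\beta$ measures how well a head of dimension $d$ lets each query select its own key. For unit rows, concavity of the logarithm gives

$$L_\beta(X,X)\le n\log\big(1+G_\beta(X)/n\big),\tag{1}$$

with equality for a block configuration with equal blocks.

**Theorem 2.** *Let $n=pm$ and $d=(p-1)m$ for an integer $p\ge2$, and let $0<\beta\le1$.*

1. *Subject to $\|Q\|_F^2\le n$ and $\|K\|_F^2\le n$, the unique minimizer of $L_\beta$ is $Q=K=S(p,\dots,p)$.*
2. *The unique minimizer of $G_\beta$ is $S(p,\dots,p)$.*

**Remark 2.** Part 1 is a neural collapse theorem for more classes than dimensions. Suppose each class has the same number of feature vectors, with overall mean squared norm at most one. The loss is convex in each feature, so replacing features by their class means does not increase it. At an optimum the class means satisfy $\|Q\|_F^2=n$, which forces every feature to equal its class mean.

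## 5 Comparison: Balanced vs. Unbalanced Blocks

The following values, for six points in $\mathbb R^4$, come directly from the logits of the two block configurations.

| | $\sqrt2\,E_1$ | $2E_2$ | $4E_4$ | $e\,G_1$ | $e^3G_3$ |
|---|---|---|---|---|---|
| $S(3,3)$ | 27.798 | 26 | 23.333 | 25.278 | 20.678 |
| $S(2,4)$ | 27.807 | 26 | 23.250 | 25.334 | 20.514 |

The first three columns show the transition at $s=2$. The last column, together with (1), shows that both parts of Theorem 2 need an upper bound on $\beta$.

Divisibility cannot simply be dropped for the Gaussian kernel either. Take $n=7$, $d=4$ and

$$x_j=2^{-1/2}\big(\cos\tfrac{2\pi j}7,\ \sin\tfrac{2\pi j}7,\ \cos\tfrac{4\pi j}7,\ \sin\tfrac{4\pi j}7\big).$$

This configuration and $S(2,2,3)$ both have $\sum_{i,j}C_{ij}=0$. Their values of $\sum_{i,j}C_{ij}^2$ are $49/4$ and $25/2$, respectively. So $S(2,2,3)$ does not minimize $G_\beta$ for small $\beta$, although it minimizes $E_s$ for all $0\le s\le2$.

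## 6 Conclusion and Future Work

One projection in the cokernel of the logit Jacobian is enough to solve Thomson's problem and its logarithmic analogue for every size between the simplex and the cross-polytope. We have not determined the minimizers for $s>2$, or for the attention kernels outside the range of Theorem 2. Our results concern global optima, and the probability that gradient descent reaches them from a random start remains to be studied.

## A Appendix

### A.1 Notations

Let $\Pi$ be an orthogonal projection of rank $m$ on $\mathbb R^n$, and put $\pi_i:=\Pi_{ii}$. Then

$$\sum_i\pi_i=m,\qquad \sum_{j\ne i}\Pi_{ij}^2=\pi_i(1-\pi_i),\qquad |\Pi_{ij}|\le\sqrt{\pi_i\pi_j}.\tag{2}$$

For $i\ne j$ it follows that $|\Pi_{ij}|\le\frac12$, and that $\Pi_{ij}\ne0$ implies $0<\pi_i,\pi_j<1$. Whenever $\pi_i\pi_j>0$, let

$$c_{ij}:=|\Pi_{ij}|/\sqrt{\pi_i\pi_j}\in[0,1].$$

We call $\Pi$ a **block projection** if the indices split into $m$ groups such that $\Pi_{ij}=1/k$ within a group of size $k$, and $\Pi_{ij}=0$ between groups.

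Put $a:=s/2$. For $t,y<1$, define

$$f(t)=\int_0^t(1-u)^{-1-a}\,du,\qquad \phi(y)=(1-y)^{1+a},$$

$$\rho(y)=(1+a)\int_0^1u(1-uy)^{a-1}\,du,\qquad R(y)=\int_0^y\rho(u)\,du.$$

Thus

$$R''(y)=\rho'(y)=(1-a^2)\int_0^1u^2(1-uy)^{a-2}\,du.\tag{3}$$

Since $\|x_i-x_j\|^2=2(1-C_{ij})$, the energy $E_s$ is an increasing affine function of

$$\mathcal E(X):=\sum_{i\ne j}f(C_{ij}).$$

### A.2 Lemmas of Theorem 1

**Lemma 1.** *Let $g:[-\frac12,1)\to\mathbb R$ be convex and strictly increasing on $[0,1)$, with $g(y)<g(-y)$ for $y<0$. If $i\ne j$ and $\Pi_{ij}\ne0$, then*

$$g(\Pi_{ij})\le(1-c_{ij})\,g(0)+c_{ij}\,\frac{g(\pi_i)+g(\pi_j)}2.\tag{4}$$

*Consequently,*

$$\sum_{i\ne j}\Pi_{ij}^2\,g(\Pi_{ij})\le\sum_{i:\,\pi_i<1}\pi_i(1-\pi_i)\,g(\pi_i).\tag{5}$$

*If equality holds in (5) and all $\pi_i>0$, then $\Pi$ is a block projection.*

**Lemma 2.** *For $a\ge0$ and $t,y<1$:*

1. *$f(t)\ge\phi(y)\,t-y^2\rho(y)$, with equality exactly when $t=-y/(1-y)$.*
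2. *$\phi(y)+y(1-y)\rho(y)=1-R(y)$.*
3. *$\mathcal E(S(p_1,\dots,p_m))=-n+\sum_kp_kR(1/p_k)$.*

**Lemma 3.** *Let $0\le a<1$ and $n\ge2m$, and let $p_1,\dots,p_m$ be the balanced sizes. If all $\pi_i<1$, then*

$$\Psi(\Pi):=\sum_iR(\pi_i)+\sum_{i\ne j}\Pi_{ij}^2\big(\rho(\pi_i)-\rho(\Pi_{ij})\big)\ \ge\ \sum_kp_kR(1/p_k).$$

*Equality requires $\Pi$ to be a block projection with balanced group sizes.*

### A.3 Proof of Theorem 1

Let $0\le a\le1$. We may assume that the points are distinct, since otherwise the energy is infinite. Choose $\Pi$ of rank $m$ with $\Pi X=0$. Every $\pi_i$ is less than $1$, because $\pi_i=1$ would give $\Pi e_i=e_i$ and hence $x_i=0$.

Expand $\phi(y)=\sum_k\phi_ky^k$. Then $\phi_0=1$, and for $k\ge2$,

$$\phi_k=\frac{(1+a)\,a\prod_{l=1}^{k-2}(l-a)}{k!}\ge0.$$

The entrywise powers of $\Pi$ are positive semidefinite by the Schur product theorem. The term $k=1$ contributes nothing, since $\langle\Pi,C\rangle=0$. Therefore

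$$\sum_{i,j}\phi(\Pi_{ij})\,C_{ij}\ge\langle J,C\rangle\ge0.\tag{6}$$

It follows that

$$\begin{aligned}
\mathcal E(X)&\overset{(i)}\ge\sum_{i\ne j}\Big(\phi(\Pi_{ij})C_{ij}-\Pi_{ij}^2\,\rho(\Pi_{ij})\Big)\\
&\overset{(ii)}\ge-\sum_i\phi(\pi_i)-\sum_{i\ne j}\Pi_{ij}^2\,\rho(\Pi_{ij})\ \overset{(iii)}=\ -n+\Psi(\Pi),
\end{aligned}$$

where (i) is Lemma 2(1), (ii) uses (6) and $C_{ii}=1$, and (iii) uses Lemma 2(2) and the identities (2). Equality in (i) means

$$C_{ij}=-\frac{\Pi_{ij}}{1-\Pi_{ij}}\qquad(i\ne j).\tag{7}$$

If $\Pi$ is a block projection, (7) says that $X$ is the block configuration with the same groups.

**Part 1.** For $a<1$, Lemma 3 and Lemma 2(3) show that the balanced configuration is a minimizer. The equality case of Lemma 3, together with (7), gives uniqueness.

**Part 2.** For $a=1$ we have $\rho\equiv1$ and $R(y)=y$, so $\Psi(\Pi)=m$ and $\mathcal E(X)\ge-d$. Since $2E_2=n(n-1)+\mathcal E$, this is the stated bound. Every block configuration attains it, by Lemma 2(3).

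Conversely, suppose equality holds. Then (7) holds and $\langle J,C\rangle=0$, so every row of $C$ sums to zero. If $\pi_i=0$, row $i$ would sum to one by (7). Hence all $\pi_i>0$. Substituting (7) into $\langle\Pi,C\rangle=0$ gives

$$\sum_{i\ne j}\frac{\Pi_{ij}^2}{1-\Pi_{ij}}=m.$$

This is equality in (5) for $g(y)=1/(1-y)$. So $\Pi$ is a block projection and $X$ is a block configuration.

**Part 3.** For $a>1$, the function $p\mapsto pR(1/p)$ has second derivative $R''(1/p)/p^3<0$ on $p>1$, by (3). By Lemma 2(3), the balanced configuration then has strictly larger energy than every other block configuration. When $d+2\le n\le2d-2$, we have $m\ge2$ and $n-2m+2\ge4$, so $S(2,\dots,2,n-2m+2)$ is such a configuration. ∎

### A.4 Lemma for Theorem 2

Set

$$\lambda:=p\big(1-e^{-\beta/(p-1)}\big),\qquad \mu:=e^\beta-1+\lambda/p.$$

The inequality $1-e^{-u}\le 2u/(2+u)$ for $u\ge0$, together with $\beta\le1$, gives $\lambda\le 2p/(2p-1)\le\frac43$. Also $\lambda(1-1/p)\le\beta\le e^\beta-1$, so $\mu\ge\lambda$. For any projection $\Pi$, the matrix

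$$M(\Pi):=J-\lambda\Pi+\mu I$$

therefore has positive entries.

**Lemma 4.** *Among orthogonal projections of rank $m$ with $\Pi\mathbf 1=\mathbf 1$, the sum $\sum_{i,j}M_{ij}\log M_{ij}$ is largest exactly at the block projections whose groups all have size $p$.*

### A.5 Proof of Theorem 2

Put $C:=QK^\top$. The space $\{v:K^\top v=0,\ \mathbf 1^\top v=0\}$ has dimension at least $m-1$. Let $\Pi'$ project onto an $(m-1)$-dimensional subspace of it, and set $\Pi:=\Pi'+J/n$. Then $\Pi$ is a projection of rank $m$ with $\Pi\mathbf 1=\mathbf 1$. Every row of $M=M(\Pi)$ sums to $Z:=n-\lambda+\mu$.

Jensen's inequality in row $i$ gives

$$\log\sum_je^{\beta C_{ij}}\ge\sum_j\frac{M_{ij}}Z\Big(\beta C_{ij}-\log\frac{M_{ij}}Z\Big).$$

Equality holds in all rows exactly when $\operatorname{Softmax}(\beta C)=M/Z$. Summing over $i$,

$$Z\,L_\beta(Q,K)\ge nZ\log Z-\beta\langle ZI-M,C\rangle-\sum_{i,j}M_{ij}\log M_{ij}.\tag{8}$$

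Now $ZI-M=(n-\lambda)(I-J/n)+\lambda\Pi'$ and $\Pi'K=0$. Since $n>\lambda$, Cauchy–Schwarz gives

$$\langle ZI-M,C\rangle=(n-\lambda)\big\langle Q,(I-J/n)K\big\rangle\le(n-\lambda)\,n.\tag{9}$$

Equality holds exactly when $Q=K$, $\mathbf 1^\top K=0$ and $\|K\|_F^2=n$.

Together, (8), (9) and Lemma 4 bound $L_\beta$ below by a constant. For $Q=K=S(p,\dots,p)$, the matrix $\Pi$ is the corresponding block projection and $M_{ij}=e^{\beta C_{ij}}$. All three inequalities are then equalities, so this pair is a minimizer.

Any minimizer must also give equality in all three. Thus $Q=K$, $\operatorname{tr}C=n$, and $\Pi$ is a block projection with equal groups. Moreover $\beta C_{ij}=\log M_{ij}+b_i$ for some numbers $b_i$. Since $C$ and $M$ are symmetric, all $b_i$ are equal. Since $M_{ii}=e^\beta$ and $\operatorname{tr}C=n$, they are zero. So $C$ is the logit matrix of $S(p,\dots,p)$, which proves Part 1.

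Part 2 follows from Part 1 and (1), because (1) is an equality at $S(p,\dots,p)$. ∎

### A.6 Proofs of the Lemmas in Section A.2

**Proof of Lemma 1.** We have $|\Pi_{ij}|\le c_{ij}(\pi_i+\pi_j)/2$, so

$$g(\Pi_{ij})\le g(|\Pi_{ij}|)\le g\big(c_{ij}(\pi_i+\pi_j)/2\big).$$

Convexity now gives (4). The right side of (4) is at most $(g(\pi_i)+g(\pi_j))/2$. Multiplying by $\Pi_{ij}^2$, summing and using (2) gives (5).

By strict monotonicity, equality in (5) forces $\Pi_{ij}=\pi_i=\pi_j$ whenever $\Pi_{ij}\ne0$. In that case $\|\Pi e_i-\Pi e_j\|^2=\pi_i+\pi_j-2\Pi_{ij}=0$. Thus any two columns of $\Pi$ are equal or orthogonal. Group the equal columns. On a group of size $k$, the entries have a common value $y>0$ with $ky^2=y$, so $y=1/k$. The number of groups is the rank $m$. ∎

**Proof of Lemma 2.** (1) Put $\tau=-y/(1-y)$, so that $f'(\tau)=\phi(y)$. By strict convexity,

$$f(t)\ge\phi(y)t-\Gamma(y),\qquad\text{where }\Gamma(y):=\tau\phi(y)-f(\tau),$$

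with equality exactly at $t=\tau$. We have $\Gamma(0)=0$ and $\Gamma'(y)=\tau\phi'(y)=(1+a)\,y(1-y)^{a-1}$. Integrating gives $\Gamma(y)=y^2\rho(y)$.

(2) The formula for $\Gamma'$ gives $(1-y)(2\rho+y\rho')=-\phi'$. Hence

$$\big(\phi+y(1-y)\rho\big)'=\phi'+(1-y)(2\rho+y\rho')-\rho=-\rho.$$

Both sides of the claimed identity equal $1$ at $y=0$.

(3) Pairs in different blocks contribute $f(0)=0$. For a block of size $p$, take $y=1/p$, so that $\tau=-1/(p-1)$. The block contributes

$$p(p-1)f(\tau)=-p\big(\phi(y)+y(1-y)\rho(y)\big)=pR(1/p)-p.\qquad∎$$

**Proof of Lemma 3.** Let $p:=\lfloor n/m\rfloor\ge2$. Let $\ell$ be the affine function that agrees with $R$ at $\frac1{p+1}$ and $\frac1p$, and put $F:=R-\ell$. By (3), $F$ is strictly convex, so it is positive outside $[\frac1{p+1},\frac1p]$.

Since $\sum_i\pi_i=m$ and each $p_k\in\{p,p+1\}$,

$$\sum_i\ell(\pi_i)=\sum_kp_k\,\ell(1/p_k)=\sum_kp_kR(1/p_k).$$

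So we must prove that

$$T:=\sum_iF(\pi_i)+\sum_{i\ne j}\Pi_{ij}^2\big(\rho(\pi_i)-\rho(\Pi_{ij})\big)\ge0.$$

**Step 1: Reduction to one row.** Let $P:=\{i:\pi_i>0\}$. All indices below range over $P$. Put $w_{ij}:=c_{ij}^2$. Then $w_{ii}=1$, and (2) gives $\sum_jw_{ij}\pi_j=1$. In particular,

$$\sum_jF(\pi_j)=\sum_i\pi_i\sum_jw_{ij}F(\pi_j).$$

The function $\rho$ is convex and strictly increasing on $(-\infty,1)$. By (4) and symmetry in $i,j$, the second sum in $T$ is at least

$$\sum_{i,j}w_{ij}\pi_i\pi_j(1-c_{ij})\big(\rho(\pi_i)-\rho(0)\big).$$

Hence

$$T\ge(n-|P|)F(0)+\sum_i\pi_iT_i,\tag{10}$$

where

$$T_i:=\sum_jw_{ij}\Big[F(\pi_j)+(1-c_{ij})\,\pi_j\big(\rho(\pi_i)-\rho(0)\big)\Big].$$

Fix $i$, and put $\nu:=\sum_jw_{ij}$ and $z:=1/\nu$. Then $z$ is the mean of the $\pi_j$ with weights $w_{ij}$. If $\nu\notin(p,p+1)$, Jensen's inequality gives $T_i\ge\nu F(z)\ge0$. In this case $T_i=0$ requires $\nu\in\{p,p+1\}$ and $c_{ij}\in\{0,1\}$ for all $j$.

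It remains to show that $T_i>0$ when $\nu=p+\theta$ with $0<\theta<1$. Write

$$v:=\theta(1-\theta)\le\tfrac14,\qquad q:=2-a\in(1,2],\qquad \sigma:=\tfrac13(1-a^2),\qquad A:=1+\tfrac38qz.$$

**Step 2: The cost of a fractional size.** Let $B$ be a sum of independent Bernoulli variables with means $w_{ij}$. Since $B$ is an integer, $\mathbb E[(B-p)(B-p-1)]\ge0$. This rearranges to

$$\sum_jw_{ij}(1-w_{ij})\ge v.\tag{11}$$

For $0\le y<1$, (3) and $(1-uy)^{-q}\ge1+quy$ give $\rho'(y)\ge\sigma(1+\frac34qy)$. We use this twice. First, by Taylor's formula,

$$\begin{aligned}
F(y)-F(z)-F'(z)(y-z)&=(y-z)^2\int_0^1(1-u)\,\rho'\big((1-u)z+uy\big)\,du\\
&\ge\sigma\Big(\frac12+\frac{qz}4\Big)(y-z)^2\ \ge\ \frac{\sigma A}2(y-z)^2.
\end{aligned}\tag{12}$$

Second, $\rho(y)-\rho(0)\ge\sigma(y+\frac38qy^2)$. At $y=z$, the convex function $y+\frac38qy^2$ has value $Az$. Its slope there is $1+\frac34qz\le\frac43A$, because $qz\le1$. Therefore

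$$\alpha:=\min\Big\{1,\ \frac{\rho(\pi_i)-\rho(0)}{\sigma Az}\Big\}\ge1-\frac43\varepsilon,\qquad\text{where }\varepsilon:=\frac{|\pi_i-z|}z.\tag{13}$$

Note that $0\le\alpha\le1$. Since $\sum_jw_{ij}(\pi_j-z)=0$, (12) gives

$$T_i\ge\nu F(z)+\sigma A\sum_jw_{ij}\Big[\tfrac12(\pi_j-z)^2+\alpha(1-c_{ij})\,z\,\pi_j\Big].$$

For $j=i$, the bracket equals $z^2\varepsilon^2/2$. For $j\ne i$, put $b=\alpha(1-c_{ij})$ and minimize over $\pi_j\in\mathbb R$. The bracket is at least

$$z^2\Big(b-\frac{b^2}2\Big)\ge\alpha z^2\Big((1-c_{ij})-\frac{(1-c_{ij})^2}2\Big)=\frac{\alpha z^2}2(1-w_{ij}).$$

Using (11), then (13), and then minimizing over $\varepsilon$, we obtain

$$T_i\ge\nu F(z)+\frac{\sigma Az^2}2\big(\varepsilon^2+\alpha v\big)\ge\nu F(z)+\frac{\sigma Az^2}2\,v\Big(1-\frac{4v}9\Big).\tag{14}$$

**Step 3: The gain from a fractional size.** Let $\kappa:=R[\frac1{p+1},z,\frac1p]$ be the second divided difference of $R$. Then

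$$\nu F(z)=-\nu\Big(z-\frac1{p+1}\Big)\Big(\frac1p-z\Big)\kappa=-\frac{vz\,\kappa}{p(p+1)}.\tag{15}$$

By the Hermite–Genocchi formula, $2\kappa$ is the average of $R''$ over uniformly distributed convex combinations of the three nodes. Since $R''$ is increasing, $\kappa\le R[\frac13,\frac12,\frac12]$.

Let $R_0(y)=1+(1-y)\log(1-y)/y$ be the function $R$ for $a=0$. Convexity in the exponent gives $(1-uy)^{-q}\le1-\frac q2+\frac q2(1-uy)^{-2}$. By (3),

$$R''/\sigma\le1-\tfrac q2+\tfrac{3q}2R_0''.$$

Direct evaluation gives

$$R_0[\tfrac13,\tfrac12,\tfrac12]=24\log2-12-36\log\tfrac98=0.3953\ldots<\tfrac25.$$

Hence $2\kappa/\sigma\le1-\frac q2+\frac65q=1+0.7q$.

**Step 4: The cost exceeds the gain.** By (14) and (15), it suffices to check that

$$\frac{p(p+1)}{p+\theta}\Big(1-\frac{4v}9\Big)A>1+0.7q.\tag{16}$$

The right side is at most $2.4$. For $p\ge3$, the left side is at least $3\cdot\frac89>2.4$.

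For $p=2$, we have $z>\frac13$ and so $A\ge1+q/8$. Moreover,

$$6\Big(1-\frac{4v}9\Big)-1.95\,(2+\theta)=\frac83\theta^2-\frac{277}{60}\theta+\frac{21}{10}>0,$$

because the discriminant $(277/60)^2-22.4$ is negative. So the left side of (16) exceeds $1.95(1+q/8)$. This is larger than $1+0.7q$ for all $q\le2$. Thus $T_i>0$, and $T\ge0$ follows from (10).

**Equality.** Suppose $T=0$. Since $F(0)>0$, all $\pi_i$ are positive. Every $T_i$ vanishes, so every row has $\nu\in\{p,p+1\}$ and all $c_{ij}\in\{0,1\}$. Also, (4) is an equality for $g=\rho$ whenever $\Pi_{ij}\ne0$, and $c_{ij}=1$ for those pairs. Hence (5) is an equality, and $\Pi$ is a block projection by Lemma 1. The number $\nu$ in row $i$ is the size of the group containing $i$, so the sizes are balanced. ∎

### A.7 Proof of the Lemma in Section A.4

**Proof of Lemma 4.** For $|y|\le\frac12$, write

$$(1-\lambda y)\log(1-\lambda y)=-\lambda y+y^2g(y),\qquad g(y)=\sum_{k\ge2}\frac{\lambda^ky^{k-2}}{k(k-1)}.$$

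Extend $g$ to $(\frac12,1]$ by its tangent line at $\frac12$. Then $g$ satisfies the hypotheses of Lemma 1. Define

$$\chi(y)=y(1-y)g(y),\qquad \psi(y)=(1+\mu-\lambda y)\log(1+\mu-\lambda y).$$

Since $\Pi\mathbf 1=\mathbf 1$, we have $\sum_{i\ne j}\Pi_{ij}=n-m=d$. So (5) gives

$$\sum_{i,j}M_{ij}\log M_{ij}\le-\lambda d+\sum_i(\chi+\psi)(\pi_i).\tag{17}$$

We claim that the $C^1$ function $\chi+\psi$ is strictly concave on $[0,1]$. Put $r=\lambda y$. Since $\mu\ge\lambda$,

$$\psi''(y)\le\frac{\lambda^2}{1+\lambda-r}\le\lambda^2.$$

For $\frac12<y<1$, we have $\chi''=-2g+2(1-2y)g'<-2g(0)=-\lambda^2$. So $(\chi+\psi)''<0$ there.

For $0<y<\frac12$, termwise differentiation gives

$$\chi''(y)=\lambda^2\sum_{k\ge0}r^k\Big(\lambda\,\frac{k+1}{k+3}-1\Big)\le\frac{\lambda^2}{1-r}\Big(\frac\lambda{3-2r}-1\Big).$$

Here we applied Jensen's inequality to the concave function $k\mapsto\frac{k+1}{k+3}$, with the weights $(1-r)r^k$, whose mean is $r/(1-r)$. Adding the bound on $\psi''$,

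$$(\chi+\psi)''(y)\le-\frac{\lambda^3\,(2-r-\lambda)}{(1+\lambda-r)(1-r)(3-2r)}<0,$$

because $r+\lambda<\frac32\lambda\le2$. This proves the claim.

The $\pi_i$ have mean $m/n=1/p$. So the right side of (17) is at most $-\lambda d+n(\chi+\psi)(1/p)$, with equality only if all $\pi_i=1/p$. If (17) is also an equality, Lemma 1 shows that $\Pi$ is a block projection, and its groups have size $p$. Conversely, every such projection gives equality in both steps. ∎
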